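# A Square-Root Dwell-Time Law for Exact Semiglobal Convergence of Timer-Based Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coverage controller of Zegers, Phillips, and Hicks, each of $N$ agents samples its Voronoi centroid on its own timer and holds a saturated velocity until the next sample. Their theorem gives approximate coverage for solutions whose tracking errors stay away from zero. It requires the product of gain and dwell time to be below $1/(L\sqrt N+1)$, where $L$ is a Lipschitz constant of the centroids. We study the same controller on a compact convex workspace with a positive continuous density. With no hypothesis on the trajectory, we prove that the agents stay apart and converge to the set of centroidal Voronoi configurations itself. The product of gain and dwell time may be as large as any fixed number below $2/\sqrt{\max\{1,\lambda\}}$, where $\lambda\le L\sqrt N$ is the largest eigenvalue of the centroid Jacobian on that set. The result is semiglobal. The agents start in a compact set of collision-free configurations, with inputs that keep them in the workspace until their first samples. The distance traveled between samples must be below a non-explicit threshold, which is automatic for small coverage tolerances. Examples show that the order $\lambda^{-1/2}$ is optimal, that the constant $2$ is optimal when $\lambda\le1$, and that the threshold must depend on the initial set.

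## I. Introduction

### A. Motivation

Lloyd [1] designed quantizers by alternately forming the Voronoi cells of a set of points and moving each point to the centroid of its cell. The fixed points of this procedure are the centroidal Voronoi configurations (CVCs). Cortés et al. [2] turned it into a feedback law for a multi-agent system (MAS) of mobile sensors. Physical sensors measure intermittently and seldom share a clock. It is therefore natural to ask how rarely they can measure, without coordination, and still approach the CVCs.

### B. Background

The CVCs are the critical points of the locational cost. This cost is nonconvex, may have sharply curved saddles, and is singular where two agents meet. Under asynchronous sampling, an agent follows a centroid that its neighbors have since displaced, so the cost need not decrease. A convergence proof must control this effect and keep the agents away from the singularities.

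### C. Review of Prior Art

Two asynchronous algorithms appear in [2]. One is a gradient scheme that converges for sufficiently short moves. In the other, agents monitor their neighbors while moving. The triggered controllers of [3], [4] approach the CVCs by computing inner and outer estimates of the cells. The self-triggered controller of [5] also excludes Zeno behavior and reaches a neighborhood of the CVCs.

The closest work is that of Zegers, Phillips, and Hicks [6], who replace triggers by independent timers. Their controller has a speed limit $k_1$, a saturation radius $\tilde\nu$ below the coverage tolerance $\nu$, and hence a gain $\kappa\triangleq k_1/\tilde\nu$. For a parameter $\tilde\eta_{\max}\in(0,k_1)$, they require the longest time $T_2^p$ between samples of agent $p$ to satisfy
$$
\kappa T_2^p\le\frac{\tilde\eta_{\max}/k_1}{L_p\sqrt N+1},\tag{1}
$$
where $L_p$ is a global Lipschitz constant of the $p$th centroid. Theorem 1 of [6] concludes that the tracking errors are asymptotically at most $\nu$. It applies only to solutions that stay in the workspace and along which every error is at least $\tilde\eta_{\max}\tilde\nu/k_1$ for all time. Remark 1 examines these hypotheses.

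Standard results on asynchronous descent, such as [7], [8], assume Lipschitz gradients and use steps inversely proportional to the Lipschitz constants. The timer-based gradient method of [9] assumes smoothness and the Polyak–Łojasiewicz inequality. The locational cost does not satisfy these assumptions in general. Separation of the generators has been studied for the classical Lloyd iteration [10], [11], and for continuous Lloyd feedback near minimizers [12]. Those results do not cover held, saturated, asynchronous inputs.

### D. Contributions

We leave the controller of [6] unchanged. For initial positions in a compact collision-free set, admissible initial inputs, and a short enough travel distance between samples, we prove the following.

1. Every solution stays in the workspace, keeps the agents uniformly apart, and has tracking errors that tend to zero. No global Lipschitz constant or hypothesis on the trajectory is used.
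2. The right side of (1) can be replaced by $(L_p\sqrt N+1)^{-1/2}$, where $L_p$ need only bound the Jacobian at CVCs. It can also be replaced by any fixed number below $2/\sqrt{\lambda_K}$, with the spectral constant $\lambda_K$ of Section VI.
3. The second bound is optimal in the worst case up to a factor of $19$ for large $\lambda_K$, and exactly optimal for $\lambda_K=1$.

The threshold on the travel distance comes from compactness and is not explicit. It does not depend on $k_1$ or $\nu$, and it imposes nothing further once $\nu$ is small.

Estimating a Lyapunov function over whole sampling intervals, with the help of quadratic constraints, is an idea from sampled-data control [13], [14]. Adding the integral of the saturation to that function is the classical Lur'e construction. Here these tools are combined with the positivity of the centroid Jacobian at CVCs, which produces the square root.

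## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B$ for the closed unit ball, and $Df$ for a Jacobian. For $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$, let $|x|_\infty\triangleq\max_p\|x_p\|$. Let $\operatorname{sat}(y,a)\triangleq y/\max\{\|y\|,a\}$. Surface measure on a hyperplane is $\mathrm dS$, which is counting measure when $n=1$.

### B. Hybrid Systems

Solutions are understood as in [15]. A solution is maximal if it cannot be extended and complete if its domain is unbounded. Positions do not jump in the system below, so we write them as functions of ordinary time $t$. Time derivatives are taken almost everywhere.

## III. Problem Formulation

The workspace $\mathcal D\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $\Delta$. The density $\varphi:\mathcal D\to\mathbb R_{>0}$ is continuous, and $\rho\triangleq\max\varphi/\min\varphi$. There are $N\ge2$ agents. Let $\mathcal Q\subset\mathcal D^N$ be the set of configurations with distinct positions. Let $\mathcal Q_d$ be the compact subset on which all pairwise distances are at least $d>0$.

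For $x\in\mathcal Q$, the cell, mass, centroid, and tracking error of agent $p$ are
$$
V_p\triangleq\{z\in\mathcal D:\|z-x_p\|\le\|z-x_q\|\ \ \forall q\},\qquad m_p\triangleq\int_{V_p}\varphi\,\mathrm dz,
$$
$$
c_p\triangleq\frac1{m_p}\int_{V_p}z\varphi\,\mathrm dz,\qquad e_p\triangleq c_p-x_p .
$$
Each cell is a convex body, so $m_p>0$ and $c_p\in\operatorname{int}\mathcal D$. Stacked vectors are written $c$ and $e$. The locational cost and the set of CVCs are
$$
\mathcal L(x)\triangleq\sum_p\int_{V_p}\|z-x_p\|^2\varphi\,\mathrm dz,\qquad \mathcal C\triangleq\{x\in\mathcal Q:e(x)=0\}.
$$

**Definition 1.** A solution achieves *exact coverage* if $e(x(t))\to0$ and $\operatorname{dist}(x(t),\mathcal C)\to0$ as $t\to\infty$. △

We use one classical fact [16]. The unweighted centroid of a convex body in $\mathbb R^n$ lies at distance at least $w/(n+1)$ from any supporting hyperplane, where $w$ is the width normal to that hyperplane. Weighting by $\varphi$ reduces the mean of a nonnegative function by a factor of at most $\rho$. Hence, if $V_p$ has width at least $w$ in a unit direction $u$ and lies in $\{z:\langle u,z-x_p\rangle\ge-\epsilon\}$, then
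$$
\langle u,e_p\rangle\ge\frac{w}{(n+1)\rho}-\epsilon.\tag{2}
$$

## IV. Hybrid System Modeling

Fix $k_1>0$, $0<\tilde\nu<\nu$, and $0<T_1^p\le T_2^p$. We assume $\tilde\nu\le\Delta$ throughout. For larger $\tilde\nu$ the saturation is never active, and replacing $(k_1,\tilde\nu)$ by $(\kappa\Delta,\Delta)$ gives the same update.

The hybrid system $\mathcal H$ of [6] has state $(x,\eta,\tau)$. While every $\tau_p$ lies in $[0,T_2^p]$, it flows by
$$
\dot x_p=\eta_p,\qquad\dot\eta_p=0,\qquad\dot\tau_p=-1 .
$$
When $\tau_p=0$, agent $p$ has an *event*:
$$
\eta_p^+=k_1\operatorname{sat}(e_p(x),\tilde\nu),\qquad\tau_p^+\in[T_1^p,T_2^p].
$$
All other variables keep their values, and the reset value is arbitrary. An event is defined only when $x\in\mathcal Q$.

For a nonempty compact set $K\subset\mathcal Q$, the admissible initial states are
$$
\Phi_K\triangleq\{(x,\eta,\tau):x\in K,\ \|\eta_p\|\le k_1,\ \tau_p\in[0,T_2^p],\ x_p+\tau_p\eta_p\in\mathcal D\ \ \forall p\}.
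$$
The last condition says that no agent leaves $\mathcal D$ before its first event. It holds if the agents start at rest or start with a measurement, and it follows from the trajectory hypothesis of [6].

## V. Completeness and Dwell-Time Analysis

Three lemmas prepare the main result. The first records known derivative formulas (see, e.g., [17], [18]). Let $F_{pq}\triangleq V_p\cap V_q$. For $u,v\in\mathbb R^{nN}$, put
$$
\langle u,v\rangle_m\triangleq\sum_pm_p\langle u_p,v_p\rangle,\qquad a_{pq}(u)\triangleq\langle z-x_p,u_p\rangle-\langle z-x_q,u_q\rangle .
$$

**Lemma 1.** The functions $m_p$, $c_p$, and $\mathcal L$ are continuously differentiable on a neighborhood of $\mathcal Q$, and $\nabla_{x_p}\mathcal L=-2m_pe_p$. For $x\in\mathcal C$,
$$
\langle v,Dc(x)u\rangle_m=\sum_{p<q}\int_{F_{pq}}\frac{a_{pq}(u)\,a_{pq}(v)}{\|x_p-x_q\|}\,\varphi\,\mathrm dS.\tag{3}
$$
In particular, $Dc(x)$ is then self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_m$. △

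*Proof.* Near a point of $\mathcal Q$, the $N-1$ bisectors that define $V_p$ are distinct, and each meets $\operatorname{int}\mathcal D$. Each therefore meets $\partial\mathcal D$ and the other bisectors in a set of zero surface measure. Let $f$ be continuous. By Fubini's theorem and dominated convergence, $\int_{V_p}f$ can be differentiated with respect to each bisector separately, and the partial derivatives are jointly continuous. The outward normal speed of $F_{pq}$ under a displacement $u$ is $a_{pq}(u)/\|x_p-x_q\|$. Thus the derivative of $\int_{V_p}f$ in the direction $u$ is
$$
\sum_{q\ne p}\int_{F_{pq}}\frac{a_{pq}(u)}{\|x_p-x_q\|}\,f\,\mathrm dS .
$$
Taking $f=\varphi$, $z\varphi$, and $\|z\|^2\varphi$ gives the regularity. The interface terms of $\mathcal L$ cancel in pairs, which gives its gradient. The quotient rule gives
$$
m_pDc_p(x)u=\sum_{q\ne p}\int_{F_{pq}}(z-c_p)\frac{a_{pq}(u)}{\|x_p-x_q\|}\,\varphi\,\mathrm dS .
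$$
Set $c_p=x_p$, take the inner product with $v_p$, and sum over $p$. Since $a_{qp}=-a_{pq}$, this yields (3). ∎

The next lemma keeps the agents apart. Its constants do not depend on $\tilde\nu$, which will allow us to take $\tilde\nu$ small.

**Lemma 2.** The set $\mathcal C$ is compact. For each compact $K\subset\mathcal Q$, there are $d,r_1>0$, depending only on $K$, $\mathcal D$, and $\varphi$, with the following property. If $k_1T_2^p\le r_1$ for all $p$, then every maximal solution from $\Phi_K$ is complete and non-Zeno, and $x(t)\in\mathcal Q_d$ for all $t\ge0$. △

*Proof.* **Step 1: A function that measures the spreading of a cluster.** Fix $x^*\in\mathcal D^N\setminus\mathcal Q$. Let $z$ be a point occupied by at least two agents in $x^*$, and let $S$ be the set of agents there. Choose $\ell\in(0,\Delta]$ with $\|x_j^*-z\|\ge4\ell$ for $j\notin S$. Put $\gamma\triangleq\ell/(2(n+1)\rho)$ and take $0<\epsilon\le\gamma/2$. In the two cases below, first $\ell$ and then $\epsilon$ may be reduced.

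If $z\in\operatorname{int}\mathcal D$, arrange that $z+2\ell\mathbb B\subset\mathcal D$, and define
$$
\psi(x)\triangleq\max_{p,q\in S}\|x_p-x_q\| .
$$
Call $(p,u)$ *leading* at $x\in\mathcal Q$ if $u=(x_p-x_q)/\psi(x)$ for a maximizing pair $(p,q)$.

If $z\in\partial\mathcal D$, consider the open convex cone $O\triangleq\{s(y-z):s>0,\ y\in\operatorname{int}\mathcal D\}$ and its dual $O^*\triangleq\{v:\langle v,o\rangle\ge0\ \ \forall o\in O\}$. These cones intersect. Otherwise some $v\ne0$ would be nonnegative on $O$ and nonpositive on $O^*$, giving $v\in O^*$ and $\|v\|^2\le0$. Fix a unit vector $u\in O\cap O^*$, arrange that $z+\ell u+\epsilon\mathbb B\subset\mathcal D$, and define
$$
\psi(x)\triangleq\max_{p\in S}\langle u,x_p-z\rangle .
$$
Call $(p,u)$ *leading* at $x$ if $p$ attains this maximum.

In both cases $\psi\ge0$ on $\mathcal D^N$ and $\psi(x^*)=0$. Moreover, a leading pair satisfies $\langle u,x_p-x_j\rangle\ge0$ for all $j\in S$.

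**Step 2: Repulsion under outdated measurements.** Let $d\le\gamma/4$. Suppose $x,x'\in\mathcal Q_d$ are within $\epsilon$ of $x^*$ in $|\cdot|_\infty$, and $|x-x'|_\infty\le d^2/(4\Delta)$. We claim that
$$
\langle u,e_p(x')\rangle\ge\gamma\quad\text{whenever $(p,u)$ is leading at $x$.}\tag{4}
$$
The point $y\triangleq x_p'+\ell u$ lies in $\mathcal D$. For $j\in S\setminus\{p\}$,
$$
\|y-x_j'\|^2-\ell^2=\|x_p'-x_j'\|^2+2\ell\langle u,x_p'-x_j'\rangle\ge d^2-\ell d^2/\Delta\ge0 .
$$
For $j\notin S$, we have $\|y-x_j'\|\ge3\ell-2\epsilon\ge\ell$. Hence $V_p(x')$ contains both $x_p'$ and $y$.

In the boundary case, $\langle u,\cdot-x_p'\rangle\ge-\epsilon$ on all of $\mathcal D$. Then (2) gives $\langle u,e_p(x')\rangle\ge2\gamma-\epsilon\ge\gamma$.

In the interior case, let $u'\triangleq(x_p'-x_q')/\|x_p'-x_q'\|$, so that $\|u-u'\|\le d/\Delta$. The bisector of $x_p'$ and $x_q'$ gives $\langle u',\cdot-x_p'\rangle\ge-\epsilon$ on $V_p(x')$. The width of this cell in the direction $u'$ is at least $\ell-d$. By (2) and $\|e_p\|\le\Delta$, we get $\langle u,e_p(x')\rangle\ge2\gamma-\epsilon-2d\ge\gamma$. This proves (4).

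Taking $x'=x$ and $d$ small shows that no CVC lies within $\epsilon$ of $x^*$. Since $x^*$ was arbitrary and $e$ is continuous on $\mathcal Q$, the set $\mathcal C$ is compact.

**Step 3: Separation.** For small $d>0$, choose $0<r(d)\le d^2/(4\Delta)$ such that $c_p(x)+r(d)\mathbb B\subset\mathcal D$ for all $p$ and all $x\in\mathcal Q_d$. Suppose $k_1T_2^p\le r(d)$ for all $p$. After an event in $\mathcal Q_d$, an agent moves along the ray through its sampled centroid and passes that centroid by at most $r(d)$. So it stays in $\mathcal D$. Consequently, a solution from $\Phi_K$ whose minimum pairwise distance never falls to $d$ can always be continued. If maximal, it is complete, and it is non-Zeno because $T_1^p>0$.

Suppose the lemma fails. Then there are $d_i\to0$ and solutions $x^i$ from $\Phi_K$, each with its own parameters satisfying $k_1T_2^p\le r(d_i)$, whose minimum distance first equals $d_i$ at a time $t_i$. Rescale time in each solution so that $k_1=1$. Along a subsequence, $x^i(t_i)\to x^*\notin\mathcal Q$. Apply Steps 1 and 2 with $\epsilon$ smaller than the $|\cdot|_\infty$-distance from $x^*$ to $K$.

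For large $i$, the unit speed bound implies that $t_i>\epsilon/2$ and that $x^i$ is within $\epsilon$ of $x^*$ on $[t_i-\epsilon/2,t_i]$. Also $T_2^p\le\epsilon/4$ and $d_i\le\gamma/4$. For $t\in[t_i-\epsilon/4,t_i]$, we may therefore apply (4) with $x=x^i(t)$ and with $x'$ the configuration at the latest event of agent $p$. Since $\max\{\|e_p\|,\tilde\nu\}\le\Delta$, every leading pair satisfies $\langle u,\eta_p\rangle\ge\gamma/\Delta$. In the interior case, this applies to both $(p,u)$ and $(q,-u)$.

It follows that $\frac{\mathrm d}{\mathrm dt}\psi(x^i(t))\ge\gamma/\Delta$ almost everywhere on $[t_i-\epsilon/4,t_i]$. Hence $\psi(x^i(t_i))\ge\gamma\epsilon/(4\Delta)$, which contradicts $\psi(x^i(t_i))\to\psi(x^*)=0$. ∎

The dwell-time bound comes from an inequality for one agent over one interval. Define
$$
\Psi(y)\triangleq\begin{cases}\|y\|^2/2,&\|y\|\le\tilde\nu,\\ \tilde\nu\|y\|-\tilde\nu^2/2,&\|y\|>\tilde\nu .\end{cases}
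$$
This function is convex, and its gradient $\nabla\Psi(y)=\tilde\nu\operatorname{sat}(y,\tilde\nu)$ is $1$-Lipschitz. Thus
$$
0\le\Psi(y')-\Psi(y)-\langle\nabla\Psi(y),y'-y\rangle\le\tfrac12\|y'-y\|^2.\tag{5}
$$
Both $\Psi(y)$ and $\|\nabla\Psi(y)\|^2$ are at most $\langle y,\nabla\Psi(y)\rangle=\|y\|\,\|\nabla\Psi(y)\|$.

**Lemma 3.** Let $\Theta,\lambda,\sigma$ satisfy one of the following:

- (a) $0<\Theta<2$, $\lambda=4/\Theta^2$, and $\sigma=1/(2(\lambda-1))$;
- (b) $0<\Theta\le1$, $\lambda=1/\Theta^2$, and $\sigma=1/(2\lambda)$.

Put $b\triangleq\sigma(2-\lambda)+\Theta/6$. For a Lipschitz curve $y:[0,h]\to\mathbb R^n$ with $h\le\Theta$, let $\eta\triangleq\nabla\Psi(y(0))$, $w\triangleq\dot y+\eta$, and
$$
g\triangleq\langle y,\eta\rangle+\sigma\big(\|w\|^2-\lambda\langle w,\eta\rangle\big)-b\,\tfrac{\mathrm d}{\mathrm dt}\Psi(y).\tag{6}
$$
Then $\int_0^hg\,\mathrm dt\ge\frac h{30}\langle y(0),\eta\rangle$. △

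*Proof.* Define
$$
\omega\triangleq\sigma-\tfrac\Theta2\max\{b,0\}=\min\Big\{\sigma,\ \sigma\big(1-\tfrac{(2-\lambda)\Theta}2\big)-\tfrac{\Theta^2}{12}\Big\}.
$$
In both cases $\sigma(\lambda-1)\le1/2$ and $\sigma\ge\Theta^2/8$. In case (a), with $\mu=\sqrt\lambda>1$,
$$
\sigma\big(1-\tfrac{(2-\lambda)\Theta}2\big)=\frac{\Theta^2}8\cdot\frac{\mu(\mu+2)}{\mu+1}\ge\frac{3\Theta^2}{16}.
$$
In case (b), the same quantity is at least $\sigma/2=\Theta^2/4$. Hence $\omega\ge5\Theta^2/48$.

Write $v=\dot y$. Then
$$
\|w\|^2-\lambda\langle w,\eta\rangle=\|v\|^2+(2-\lambda)\langle v,\eta\rangle-(\lambda-1)\|\eta\|^2,
$$
$$
\int_0^h\langle y,\eta\rangle\,\mathrm dt=h\langle y(0),\eta\rangle+\int_0^h(h-t)\langle v,\eta\rangle\,\mathrm dt .
$$
By (5) and the Cauchy–Schwarz inequality,
$$
b\big(\Psi(y(h))-\Psi(y(0))\big)\le b\int_0^h\langle v,\eta\rangle\,\mathrm dt+\tfrac\Theta2\max\{b,0\}\int_0^h\|v\|^2\,\mathrm dt .
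$$
Combining these three relations gives
$$
\int_0^hg\,\mathrm dt\ge h\langle y(0),\eta\rangle-\frac h2\|\eta\|^2+\int_0^h\Big[\big(h-t-\tfrac\Theta6\big)\langle v,\eta\rangle+\omega\|v\|^2\Big]\mathrm dt .
$$
After completing the square, the last integral is at least
$$
-\frac{h\|\eta\|^2}{4\omega}\Big(\frac{h^2}3-\frac{h\Theta}6+\frac{\Theta^2}{36}\Big)\ge-\frac{h\|\eta\|^2}{4\omega}\cdot\frac{7\Theta^2}{36}\ge-\frac7{15}h\|\eta\|^2 .
$$
The claim follows from $\|\eta\|^2\le\langle y(0),\eta\rangle$ and $1-\frac12-\frac7{15}=\frac1{30}$. ∎

## VI. Convergence Analysis

For $x\in\mathcal C$, let $\lambda(x)$ be the largest eigenvalue of $Dc(x)$. For a nonempty compact $K\subset\mathcal Q$, define
$$
\mathcal L_K\triangleq\max_K\mathcal L,\qquad\mathcal C_K\triangleq\{x\in\mathcal C:\mathcal L(x)\le\mathcal L_K\},\qquad\lambda_K\triangleq\max\Big\{1,\ \sup_{x\in\mathcal C_K}\lambda(x)\Big\}.
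$$
By Lemmas 1 and 2, $Dc$ is bounded on $\mathcal C$, so $\lambda_K$ is finite.

**Theorem 1.** Let $K\subset\mathcal Q$ be nonempty and compact. Fix $\Theta_1,\dots,\Theta_N$ in one of two ways:

- (a) $\Theta_p=\Theta$ for all $p$, where $0<\Theta<2/\sqrt{\lambda_K}$;
- (b) $\Theta_p=(L_p\sqrt N+1)^{-1/2}$, where $L_p\ge0$ bounds $\|Dc_p\|$ on $\mathcal C_K$.

There are $r_0,d,M>0$, depending only on $\mathcal D$, $\varphi$, $K$, and the $\Theta_p$, with the following property. Let $k_1>0$ and $\tilde\nu\in(0,\Delta]$, and suppose that for every $p$,
$$
0<T_1^p\le T_2^p,\qquad\kappa T_2^p\le\Theta_p,\qquad k_1T_2^p\le r_0.\tag{7}
$$
Then every maximal solution of $\mathcal H$ from $\Phi_K$

1. is complete and non-Zeno, and has $x(t)\in\mathcal Q_d$ for all $t\ge0$;
2. achieves exact coverage, and converges in position to a single CVC if $\mathcal C$ is finite;
3. spends a total time of at most $M/(k_1\tilde\nu)$ with $\max_p\|e_p\|>\nu$.

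If $\tilde\nu\le r_0/2$, the last condition in (7) follows from the second. △

*Proof.* The final sentence holds because $k_1T_2^p=\tilde\nu\kappa T_2^p$ and $\Theta_p\le2$. Take $d$ and $r_1$ from Lemma 2, and require $r_0\le r_1$. This gives item 1.

Let $\underline m>0$ be a lower bound for all masses on $\mathcal Q_d$. Below, $C$ denotes constants that depend only on $\mathcal D$, $\varphi$, $K$, and the $\Theta_p$. Let $\lambda_p,\sigma_p,b_p$ be the numbers that the corresponding case of Lemma 3 assigns to $\Theta_p$.

**Step 1: A sector inequality.** Define
$$
P(x,u)\triangleq\sum_pm_p\sigma_p\big(\|w_p\|^2-\lambda_p\langle w_p,u_p\rangle\big),\qquad w\triangleq Dc(x)u .
$$
Let $x\in\mathcal C_K$, $J\triangleq Dc(x)$, and $\Lambda\triangleq\operatorname{diag}(\lambda_pI_n)$. The spectral radius of $\Lambda^{-1}J$ is at most $1$. In case (a), this follows from $\lambda_p>\lambda_K$. In case (b), it follows from $\|\Lambda^{-1}J\|^2\le\sum_pL_p^2/\lambda_p^2\le1$.

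By Lemma 1, $J$ has a positive semidefinite square root for $\langle\cdot,\cdot\rangle_m$. The self-adjoint operator $J^{1/2}\Lambda^{-1}J^{1/2}$ has the same eigenvalues as $\Lambda^{-1}J$, so $J\Lambda^{-1}J\preceq J$. The product $\sigma_p\lambda_p$ does not depend on $p$. Therefore
$$
P(x,u)=\sigma_1\lambda_1\langle u,(J\Lambda^{-1}J-J)u\rangle_m\le0\qquad(x\in\mathcal C_K).
$$

The set of $x\in\mathcal Q_d$ with $\max_{\|u\|=1}P(x,u)\ge\underline m/60$ is thus compact and disjoint from $\mathcal C_K$. On that set, $\max\{\|e(x)\|,\mathcal L(x)-\mathcal L_K\}\ge2\delta$ for some $\delta>0$. Since $|P(x,u)|\le C\|u\|^2$ on $\mathcal Q_d$, we conclude that
$$
P(x,u)\le\Big(\frac{\underline m}{60}+C\|e(x)\|\Big)\|u\|^2\quad\text{if }x\in\mathcal Q_d\text{ and }\mathcal L(x)\le\mathcal L_K+\delta.\tag{8}
$$

**Step 2: Estimates between events.** Replace $t$ by $\kappa t$ and $\eta$ by $\eta/\kappa$. The update becomes $\eta_p^+=\nabla\Psi(e_p)$. Consecutive events of agent $p$ are now at most $\min\{\Theta_p,r_0/\tilde\nu\}\le2$ apart, and its first event occurs by time $2$.

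Let $\hat e_p(t)$ be the latest sample of $e_p$. Before the first event of agent $p$, set $\hat e_p\triangleq\eta_p(0)$. Then $\eta_p=\nabla\Psi(\hat e_p)$ at all times. With $G\triangleq\sum_p\langle\hat e_p,\eta_p\rangle$, we have
$$
\|\eta\|^2\le G\le C\tilde\nu,\qquad\|\dot e_p\|+|\dot m_p|\le C\|\eta\|\le C\tilde\nu.\tag{9}
$$
Let $g_p$ be the expression (6) with $y=e_p$, $\eta=\eta_p$, $w=\dot e_p+\eta_p=\dot c_p$, and parameters $\lambda_p,\sigma_p,b_p$.

A *holding interval* of agent $p$ starts at an event of $p$ and has no event of $p$ in its interior. On such an interval $I$, the Cauchy–Schwarz inequality and (9) give
$$
\int_I\|e_p-\hat e_p\|^2\le C|I|^2\int_IG.\tag{10}
$$
By (5), (9), and $\|\nabla\Psi(e_p)\|\le\|\eta_p\|+\|e_p-\hat e_p\|$, both $|g_p|$ and $\Psi(e_p)$ are at most $C(G+\|e_p-\hat e_p\|^2)$. Hence
$$
\int_I\big(|g_p|+\Psi(e_p)\big)\le C\int_IG.\tag{11}
$$
The mass $m_p$ varies by at most $C\tilde\nu$ on $I$. Freeze it at the left endpoint, apply Lemma 3, and bound the remaining terms by (9) and (11). This gives
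$$
\int_I\big(m_pg_p-b_p\dot m_p\Psi(e_p)\big)\ge\frac{\underline m}{30}\int_I\langle\hat e_p,\eta_p\rangle-C\tilde\nu\int_IG.\tag{12}
$$

Since $\|\eta_p\|=\min\{\|\hat e_p\|,\tilde\nu\}$, one index maximizes both $\|\hat e_p\|$ and $\|\eta_p\|$. Therefore $\|\hat e\|\|\eta\|\le NG$. For $t>2$, we also have $\|e-\hat e\|\le C\tilde\nu$ by (9). Together these yield
$$
\|e\|\,\|\eta\|^2\le C\tilde\nu G\qquad(t>2).\tag{13}
$$

**Step 3: The total dissipation is finite.** We show that $\int_0^\infty G\le C$. The argument depends on a threshold $\nu_0$, which is fixed in the first case.

*Case I: $\tilde\nu\le\nu_0$.* Consider
$$
W(x)\triangleq\tfrac12\mathcal L(x)+\sum_pb_pm_p(x)\Psi(e_p(x)),
$$
which satisfies $|W-\mathcal L/2|\le C\tilde\nu$. Lemma 1 and the definitions of $g_p$ and $P$ give the identity
$$
\dot W=P(x,\eta)-\sum_p\big(m_pg_p-b_p\dot m_p\Psi(e_p)\big).\tag{14}
$$
Suppose $\mathcal L\le\mathcal L_K+\delta$ on $[0,t]$, and integrate (14) over this interval. For each $p$ separately, split $[0,t]$ into the part before its first event and its holding intervals. Apply (12) on each holding interval. After time $2$, (8) and (13) give $P(x,\eta)\le(\underline m/60+C\tilde\nu)G$. The parts not covered by these estimates lie in $[0,2]$, where $G$ and every term on the right of (14) are bounded in absolute value by $C\tilde\nu$. We obtain a constant $C_1$, with the same dependence as $C$, such that
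$$
\tfrac12\mathcal L(x(t))+\Big(\frac{\underline m}{60}-C_1\tilde\nu\Big)\int_0^tG\le\tfrac12\mathcal L(x(0))+C_1\tilde\nu.\tag{15}
$$
Choose $\nu_0>0$ with $C_1\nu_0\le\min\{\underline m/120,\delta/4\}$. Then (15) gives $\mathcal L(x(t))\le\mathcal L_K+\delta/2$. By continuity, $\mathcal L$ never reaches $\mathcal L_K+\delta$. So (15) holds for all $t$, and $\int_0^\infty G\le C$.

*Case II: $\tilde\nu>\nu_0$.* Holding intervals now have length at most $r_0/\nu_0$. By (9), (10), and the Cauchy–Schwarz inequality,
$$
\int_Im_p\langle e_p,\eta_p\rangle\ge\underline m\int_I\langle\hat e_p,\eta_p\rangle-C\frac{r_0}{\nu_0}\int_IG .
$$
Sum over intervals and agents, and use $\dot{\mathcal L}=-2\sum_pm_p\langle e_p,\eta_p\rangle$. The parts before the first events contribute at most $C$. Hence
$$
\tfrac12\mathcal L(x(t))+\Big(\underline m-C_2\frac{r_0}{\nu_0}\Big)\int_0^tG\le C .
$$
Neither $\nu_0$ nor $C_2$ depends on $r_0$. The choice $r_0\triangleq\min\{r_1,\underline m\nu_0/(2C_2)\}$ again gives $\int_0^\infty G\le C$.

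**Step 4: Convergence.** By (11), $\int_0^\infty\sum_p\Psi(e_p)\le C$. The integrand is nonnegative and Lipschitz in time, so it tends to zero. Thus $e\to0$. Compactness of $\mathcal Q_d$ then gives $\operatorname{dist}(x(t),\mathcal C)\to0$. The limit set of the bounded continuous curve $x$ is connected, so it is a single point when $\mathcal C$ is finite. This proves item 2.

If some $\|e_p\|>\nu$, then $\Psi(e_p)\ge\tilde\nu^2/2$. This can hold for a rescaled time of at most $2C/\tilde\nu^2$. Dividing by $\kappa$ proves item 3. ∎

**Remark 1.** Condition (1) implies $\kappa T_2^p<\Theta_p^2\le\Theta_p$ in case (b). For small $\nu$, Theorem 1 therefore covers every choice of timers allowed in [6]. It also removes two hypotheses that are substantial obstacles.

First, $c_p$ is not Lipschitz on all of $\mathcal Q$. By (4) with $|S|=2$ and $z$ interior, exchanging two arbitrarily close agents can move $c_p$ by at least $2\gamma$.

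Second, no complete solution that stays in some $\mathcal Q_d$ satisfies both bounds used in the proof of [6, Theorem 1]. These are $\|\eta_p-k_1\operatorname{sat}(e_p,\tilde\nu)\|\le\tilde\eta_{\max}$ and $\|e_p\|\ge\tilde\eta_{\max}\tilde\nu/k_1$, for all $p$ and $t$. They imply $\langle e_p,\eta_p\rangle\ge0$ at all times, with a fixed positive lower bound just after each event of agent $p$. On $\mathcal Q_d$, the masses are bounded below and $e$ is Lipschitz in time. Each event of agent $1$ would therefore be followed by a fixed decrease of $\mathcal L$, which contradicts $\mathcal L\ge0$. △

## VII. Analytical Examples

The three examples below show which parts of (7) cannot be relaxed. In each, the amplitude is small enough that no sample saturates, and time is scaled so that $\kappa=1$.

### A. Optimality of the Square Root

Let $\mathcal D=[-1,1]$, $N=2$, and $\varphi(z)=1+(\rho-1)\max\{0,1-\rho^2|z|\}$, where $\rho\ge3\cdot10^4$. By symmetry, there is a CVC $x^*=(-a,a)$.

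**Proposition 1.** Let $K\subset\mathcal Q$ be a compact neighborhood of $x^*$. Then $(\rho-1)/2\le\lambda_K\le\rho/2$. Suppose $\kappa T_2^p\ge38/\sqrt{\lambda_K}$ for $p=1,2$. For every $\tilde\nu$ and all sufficiently small $T_1^p>0$, some solution from $\Phi_K$ is periodic and does not achieve exact coverage. △

*Proof.* For $x_1<x_2$, the centroids depend only on $s=(x_1+x_2)/2$, with
$$
c_1'=\varphi(s)(s-c_1)/m_1,\qquad c_2'=\varphi(s)(c_2-s)/m_2 .
$$
The nonzero eigenvalue of $Dc$ is $(c_1'+c_2')/2$. Since $\varphi\ge1$,
$$
m_1(s)(s-c_1)=\int_{-1}^sm_1(z)\,\mathrm dz\le\int_{-1}^sm_1(z)\varphi(z)\,\mathrm dz=m_1(s)^2/2 .
$$
Hence $c_1'\le\rho/2$, and likewise $c_2'\le\rho/2$. At $s=0$, both derivatives equal
$$
\lambda\triangleq\rho\,\frac{\int_0^1z\varphi}{\big(\int_0^1\varphi\big)^2}\ge\frac\rho2\Big(1+\frac1{2\rho}\Big)^{-2}\ge\frac{\rho-1}2 .
$$
This proves the first claim. Put $\mu\triangleq\sqrt\lambda\ge100$ and $\theta\triangleq1/(3\mu)$. Since $\lambda_K\le\lambda+1/2$, it suffices to use inter-event times below $37/\mu$.

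Introduce the coordinates $y_1=(x_1+a)/\epsilon$ and $y_2=-(x_2-a)/\epsilon$. As $\epsilon\to0$, the velocity sampled by agent $p$ converges, uniformly on bounded sets, to
$$
\tfrac\lambda2(y_p-y_q)-y_p,\qquad\{p,q\}=\{1,2\}.\tag{16}
$$
We first build a schedule for the linear rule (16). In these coordinates the agents overtake each other repeatedly, and each samples while it is ahead. This carries both of them far past the equilibrium.

At an event of agent $p$, write $A=\frac\lambda2(y_p-y_q)$, so that its new velocity is $U=A-y_p$. Call the event *regular* if $A\ge18/\mu$ and the velocity of the other agent equals $U+\theta A\le1$.

*Start.* Both agents sample at $t=0$ and $y=(-1,-1)$, obtaining velocity $1$. Agent 2 samples at $t_0\triangleq2/(\lambda(1+\theta))$ and obtains velocity $1-t_0$. Agent 1 samples $18(1+\theta)/\mu$ later. At that event $A=18/\mu$ and $U=1-t_0-\theta A$, so the event is regular.

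*Induction.* Consider a regular event at a time $t\le3$, with $U>2/3$ and all earlier velocities at most $1$. Then $A=U+y_p\le t\le3$. If the other agent samples $h$ later, its value of $A$ is $A'=A(\mu h/6-1)$. Its new velocity $U'$ satisfies
$$
U'+\theta A'-U=(1+\theta)A'-A+2A/\lambda-(U+\theta A)h .
$$
At $h=12/\mu$, we have $A'=A$, and the right side is at most $1/\mu+6/\mu^2-8/\mu<0$. At $h=18/\mu$, we have $A'=2A$, and it exceeds $A-18/\mu\ge0$. Some $h\in(12/\mu,18/\mu)$ therefore produces another regular event.

Continue through the first regular event after time $3$. There are at most $\mu/4+2$ regular events. Each lowers the smaller velocity by $\theta A\le(1+6/\mu)/\mu$. The total loss is at most
$$
t_0+\Big(\frac14+\frac2\mu\Big)\Big(1+\frac6\mu\Big)<\frac13 .
$$
So all velocities exceed $2/3$, which closes the induction, and both coordinates exceed $1$ at the last regular event. After a further time $6/\mu$, the coordinates coincide, with nonzero relative velocity. Let both agents sample then. All inter-event times of each agent are positive and below $37/\mu$.

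*The nonlinear system.* Use the same finitely many event times with $\epsilon$ small. The positions and velocities converge to those of the linear rule as $\epsilon\to0$. Because the final relative velocity is nonzero, a small change of the last time gives $y_1=y_2>1$ exactly.

On the line $y_1=y_2$ we have $s=0$, so a simultaneous step of length $h$ multiplies $y$ by exactly $1-h$. Finitely many short steps thus lead to $(1,1)$. The rule (16) is odd, so the same argument leads from $(1,1)$ back to $(-1,-1)$. Repeating this finite schedule gives a periodic solution, and $e\ne0$ at $y=(-1,-1)$. ∎

### B. Optimality of the Constant

**Proposition 2.** Let $\mathcal D=[0,1]$, $\varphi\equiv1$, and $N\ge2$. Then $\lambda_K=1$ for every $K$. If $\kappa T_1^p\le2\le\kappa T_2^p$ for all $p$, there are periodic solutions arbitrarily close to a CVC that do not achieve exact coverage. △

*Proof.* Each centroid is the midpoint of its cell. So $Dc$ has nonnegative entries and row sums at most $1$, which gives $\lambda_K=1$. Let $x_p=(2p-1)/(2N)+(-1)^p\epsilon$. For small $|\epsilon|$, the cells do not depend on $\epsilon$, and $e_p=-(-1)^p\epsilon$. A simultaneous step of length $2$ replaces $\epsilon$ by $-\epsilon$. ∎

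### C. Dependence on the Initial Set

**Proposition 3.** Let $\mathcal D=[0,1]$, $\varphi\equiv1$, and $N=2$, and fix $k_1$ and $\tilde\nu$. There are arbitrarily small $T>0$ such that, with $T_1^p=T_2^p=T$, some solution from some $\Phi_K$ has $\max_p\|e_p\|\to1/2$ along its event times. In particular, $r_0$ cannot be chosen independently of $K$. △

*Proof.* For $\zeta<1$ close to $1$, put $h\triangleq4(1-\zeta^2)/(6-\zeta-\zeta^{-1})$, which tends to zero as $\zeta\to1$. Let $Z_j\triangleq\epsilon\zeta^j$ for $j\ge-1$, with $\epsilon>0$ small. Let agent 1 interpolate linearly the points $(jh,Z_j)$ with $j$ even, and agent 2 those with $j$ odd.

At time $jh\ge0$, one agent is at $Z_j$ and the other is at $Z_j(\zeta+\zeta^{-1})/2>Z_j$. The error of the first is
$$
-Z_j\frac{6-\zeta-\zeta^{-1}}8=\frac{Z_{j+2}-Z_j}{2h},
$$
which is its next velocity. For $t\ge0$, these curves therefore form a solution with $T=2h$ and $K=\{x(0)\}$. The agents cross between events, as the flow of $\mathcal H$ permits. Both tend to $0$, so the error of the agent on the right tends to $1/2$. ∎

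### D. Discussion

At a CVC, the Hessian of $\mathcal L$ is $2\operatorname{diag}(m_pI_n)(I-Dc)$. Hence $\lambda(x)\le1$ at every local minimizer, and only saddles push the bound in Theorem 1(a) below $2$.

Formula (3) also bounds $\lambda(x)$ without reference to $N$. At a CVC $x$, let $R$ be the largest distance from an agent to a point of its cell, and let $d_x$ be the smallest distance between agents. Then $a_{pq}(u)^2\le2R^2(\|u_p\|^2+\|u_q\|^2)$ on $F_{pq}$. The cones from $x_p$ over its interfaces have disjoint interiors, so $\sum_{q\ne p}\|x_p-x_q\|\,|F_{pq}|\le2n|V_p|$. Substituting in (3) gives
$$
\lambda(x)\le4n\rho\,(R/d_x)^2 .
$$
On the line, $|a_{pq}(u)|=\frac12|x_p-x_q|\,|u_p+u_q|$, and the same computation gives $\lambda(x)\le\rho$. There, any $\Theta<2/\sqrt\rho$ is admissible for every $N$, although $r_0$ may depend on $N$.

With a common bound $L_p=L$, we have $\lambda(x)\le L\sqrt N$ on $\mathcal C_K$. The twelve-agent example of [6] uses $L=5$ and $\tilde\eta_{\max}/k_1=0.6$. Taking these values as given, (1) allows $\kappa T_2^p$ up to about $0.033$, whereas Theorem 1(a) allows $0.48$, subject to the travel-distance condition.

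## VIII. Conclusion

From any compact collision-free set of initial positions, with admissible initial inputs and short enough travel between samples, the controller of [6] achieves exact coverage and keeps the agents apart. The admissible product of gain and dwell time decreases only as the inverse square root of the centroid sensitivity at CVCs, and this order is optimal in the worst case. Two quantities remain undetermined: an explicit value of $r_0$, and the best constant for large $\lambda_K$, which lies between $2$ and $38$.
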